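\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{One estimator for all error bars in a location shift family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the location shift family of a log-concave density $f$, the best exponential
rate for an error of size $\epsilon$ is a Chernoff information. The likelihood
ratio estimator attains it, but has to be recomputed for each $\epsilon$.
We ask when one estimator, moved by a deterministic amount depending on
$\epsilon$, attains this rate for all $\epsilon$. We construct such an estimator
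whenever $(-\log f)''$ is log-convex or log-concave. This covers the log-concave
gamma and beta families and the logistic and Laplace families. The amount of the
move is explicit, and it is zero for symmetric $f$. Conversely, for smooth $f$
with $(-\log f)''>0$, our condition is necessary if all powers and exponential
tilts of $f$ are to have such an estimator.
\end{abstract}

\section{Introduction}\label{s1}
Following Bahadur \cite{Ba}, one can measure the accuracy of an estimator by the
exponential rate of the probability that its error reaches a fixed error bar
$\epsilon$. Hayashi \cite{H06,H02} separated two problems under this criterion.
In interval estimation the estimator may depend on $\epsilon$, and in point
estimation it may not. He compared their optimal slopes $\alpha_1(\theta)$ and
$\alpha_2(\theta)$ as $\epsilon\to0$, and showed that they agree in a regular
family and can differ in a non-regular one.

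For a location shift family, Hayashi attains the bound for interval estimation
with two estimators, which depend on $\epsilon$ in very different ways. For a
decreasing density he uses $\underline{\theta}_n-\epsilon$, where
$\underline{\theta}_n$ is the sample minimum less the left end of the support.
Here one number computed from the data serves for all error bars. For a
log-concave density he uses the likelihood ratio estimator, which solves a
different equation in the data for each $\epsilon$. Is the second kind of
dependence necessary? That is, can optimal intervals of all widths be placed at
deterministic distances from one point estimator? We call such an estimator
\emph{universal}. No limit $\epsilon\to0$ is taken, so the question is as
meaningful for regular families as for non-regular ones.

Bahadur's own bound is in general unattainable in curved families \cite{KK}, and
one might expect universal estimators to be equally rare. We show that they exist
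in many standard families with no one-dimensional sufficient statistic. Write the
density as $f=e^{-V}$ with $V$ convex. A universal estimator exists if $V''$ is
log-convex, and it also exists if $V''$ is log-concave on $\real$. In these
families, whatever interval estimation gains over point estimation is gained by a
deterministic shift. If $f$ is also symmetric, the shift is zero and one
estimator is exactly optimal for every error bar.

Section \ref{s2} summarizes the theory for a fixed error bar. Section \ref{s3}
states a criterion for the existence of a universal estimator, the result above,
and its converse. They are proved in Section \ref{s4}, where the main step is a
formula that reduces the problem to the sign of a partial covariance. Section
\ref{s5} treats concrete families, including two symmetric ones with no universal
estimator.

\section{Sievers' bound}\label{s2}
Throughout, $f=e^{-V}$ is a probability density that is positive on an interval
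$J=(a,b)$, $-\infty\le a<b\le\infty$, and zero elsewhere. We put
$f_\theta(x):=f(x-\theta)$, and write $f^n_\theta$ for both the density and the
distribution of $n$ independent observations $x_1,\dots,x_n$. The exponential
rate of an estimator $\vec T=\{T_n\}$ is\footnote{In \cite{H06} the inequality in
the event is strict. This makes no difference for an equivariant estimator, whose
distribution has no atoms. With the non-strict inequality, (\ref{sievers}) holds
for all estimators, including constant ones.}
\[
\beta(\vec T,\theta,\epsilon):=\liminf_{n\to\infty}\frac{-1}{n}
\log f^n_\theta\{|T_n-\theta|\ge\epsilon\}.
\]
For $0\le s\le1$ and $0\le h<b-a$, the relative R\'enyi entropy
$I^s(f_0\|f_h)$ is
\[
I(s,h):=-\log\int_{J_h}f(x)^sf(x-h)^{1-s}\,dx,\qquad J_h:=(a+h,b).
\]
It is non-negative, and it is continuous and concave in $s$. Define
\[
C(h):=\max_{0\le s\le1}I(s,h),\qquad
G(h;u,v):=\max_{0\le s\le1}\{I(s,h)-su-(1-s)v\},
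\]
with $G:=\infty$ for $h\ge b-a$. The Chernoff information $C(h)$ is positive for
$h>0$. The symbols $\E$, $\Var$ and $\Cov$ refer to the probability density
$q_{s,h}$ below, and $L$ denotes the log-likelihood ratio:
\[
q_{s,h}(x):=e^{I(s,h)}f(x)^sf(x-h)^{1-s},\qquad L(x):=V(x)-V(x-h)
\qquad(x\in J_h).
\]
We use the theorems of Chernoff \cite{Ch} and Hoeffding \cite{Ho} in the
following form. Since $f_0$ and $f_h$ may have different supports, the usual
proof is recalled in Appendix \ref{B}.

\begin{lem}\label{test}
Let $0<h<b-a$ and $u,v>0$. For every $n$,
\begin{equation}\label{min}
\int\min\{e^{nu}f_0^n,\,e^{nv}f_h^n\}\le e^{-nG(h;u,v)}.
\end{equation}
If events $E_n$ satisfy $f_0^n(E_n)\le e^{-nu+o(n)}$ and
$f_h^n(E_n^c)\le e^{-nv+o(n)}$, then $G(h;u,v)\ge0$.
\end{lem}

Applying the second statement to $\{T_n\ge\theta\}$ with $u=v$, we find that
every estimator satisfies
\begin{equation}\label{sievers}
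\inf_{|\theta'-\theta|\le\epsilon}\beta(\vec T,\theta',\epsilon)\le C(2\epsilon).
\end{equation}
This bound is due to Sievers \cite{Sie} for equivariant estimators, and it
appears in the above form in \cite{H06}. When $f$ is log-concave, it is attained
by the likelihood ratio estimator, which equates the likelihoods at $t-\epsilon$
and $t+\epsilon$; see Huber \cite{Hu}, Sievers \cite{Sie}, Fu \cite{Fu}, and, for
non-regular families, Hayashi \cite{H06}. Kester and Kallenberg \cite{KK}
obtained an optimal M-estimator for smooth densities. In all these results
$\epsilon$ is fixed before the estimator is chosen.

\section{Universal estimators}\label{s3}
We call $\vec T$ \emph{universal}, with \emph{centering} $c$, if $c$ is a real
function such that
\[
\beta(\vec T-c(\epsilon),\theta,\epsilon)\ge C(2\epsilon)
\qquad\text{for all $\theta\in\real$ and $0<2\epsilon<b-a$.}
\]
By (\ref{sievers}), no estimator designed for a particular $\epsilon$ does better
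in the minimax sense. We do not require $\vec T$ to be equivariant.

Let $f$ be log-concave. Unless $f$ is uniform, $I(\cdot,h)$ has a unique
maximizer $s^*(h)\in[0,1]$ for each $0<h<b-a$; see Lemma \ref{basic} in Appendix
\ref{B}. For uniform $f$ we put $s^*:=1/2$. Define
\begin{gather*}
e_+(h):=\int_0^hs^*(t)\,dt,\qquad e_-(h):=h-e_+(h),\qquad
d^*(h,k):=e_+(h)+e_-(k),\\
c^*(\epsilon):=\int_0^{2\epsilon}\Bigl(s^*(t)-\frac12\Bigr)dt.
\end{gather*}
The functions $e_\pm$ are non-decreasing, and $d^*(h,k)=k+\int_k^hs^*(t)\,dt$
lies between $h$ and $k$.

Our estimator combines likelihood ratio estimators in which the error bar on the
right belongs to one width and the error bar on the left to another. Let
$\Lambda(z):=\prod_if(x_i-z)$ be the likelihood, and let
$H_n:=\{j/n:1\le j\le n^2\}\cap(0,b-a)$. Put
\begin{align}
T_n(h,k)&:=\sup\bigl\{t:\ e^{nC(h)}\Lambda(t-e_+(h))<e^{nC(k)}\Lambda(t+e_-(k))
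\bigr\},\label{pair}\\
T_n^*&:=\min_{h\in H_n}\max_{k\in H_n}T_n(h,k).\label{minmax}
\end{align}
If $H_n$ is empty or the value (\ref{minmax}) is infinite, we set $T_n^*:=x_1$.
The estimator $\vec T^*$ is equivariant and does not depend on $\epsilon$.

\begin{thm}\label{thm1}
Let $f$ be log-concave. A universal estimator exists if and only if
\begin{equation}\label{crit}
G\bigl(d^*(h,k);C(h),C(k)\bigr)\ge0\qquad\text{for all }h,k\in(0,b-a).
\end{equation}
In that case $\vec T^*$ is universal with centering $c^*$, and
\begin{equation}\label{finite}
f_\theta^n\{|T_n^*-c^*(\epsilon)-\theta|\ge\epsilon\}
\le2n^2\exp\bigl\{-nC(\lfloor2n\epsilon\rfloor/n)\bigr\}
\end{equation}
for all $\theta$, $0<2\epsilon<b-a$ and $n\ge2\epsilon$. Unless $f$ is uniform,
the centering of every universal estimator equals $c^*$ up to an additive
constant.
\end{thm}

Our main result verifies (\ref{crit}) for two classes of densities.

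\begin{thm}\label{thm2}
The estimator $\vec T^*$ is universal, and satisfies (\ref{finite}), in each of
the following cases.
\begin{enumerate}
\item[\rm(i)] $V$ is $C^2$ on $J$, and $V''$ is either positive and log-convex or
identically zero.
\item[\rm(ii)] $J=\real$, $V$ is convex, and its distributional second derivative
is a point mass or a log-concave function, which may vanish outside an interval.
\end{enumerate}
\end{thm}

In case (i), nothing is assumed about $f$ at the ends of $J$. For symmetric $f$
we have $I(s,h)=I(1-s,h)$, and hence $s^*\equiv1/2$. The two theorems therefore
give the following.

\begin{cor}\label{cor}
Under (i) or (ii), one estimator satisfies
$\beta(\vec T,\theta,\epsilon)=C(2\epsilon)$ for all $\theta$ and all
$0<2\epsilon<b-a$ if and only if $s^*\equiv1/2$. In particular, $\vec T^*$ has
this property when $f$ is symmetric.
\end{cor}

The condition $s^*\equiv1/2$ is the counterpart, for error bars of fixed size, of
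the condition in \cite[Theorem 3]{H06} that the limit of the relative R\'enyi
entropy be largest at $s=1/2$.

It may seem odd that two opposite hypotheses on $V''$ lead to the same
conclusion. Both are preserved when $f$ is raised to a power or multiplied by an
exponential function. Once we ask for stability under these operations, they are
the only possibilities.

\begin{thm}\label{thm3}
Let $V$ be a $C^3$ function on $J$ with $V''>0$ that tends to $\infty$ at each
finite end of $J$. For $m>0$ and $\lambda\in V'(J)$, let $f^{m,\lambda}$ be the
density on $J$ proportional to $\exp\{-m(V(x)-\lambda x)\}$. Every
$f^{m,\lambda}$ has a universal estimator if and only if $V''$ is log-convex on
$J$, or $J=\real$ and $V''$ is log-concave. Otherwise there is a $\lambda$ such
that $f^{m,\lambda}$ has no universal estimator for all sufficiently large $m$.
\end{thm}

\section{Proofs of the theorems}\label{s4}
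A universal estimator must be accurate on the right at one width while it is
accurate on the left at another. This gives a necessary condition, which holds
without log-concavity.

\begin{lem}\label{nec}
Let $\vec T$ be universal with centering $c$. Put $e(h):=h/2+c(h/2)$ and
$d(h,k):=k+e(h)-e(k)$. For all $h,k\in(0,b-a)$,
\[
d(h,k)>0,\qquad d(h,k)+d(k,h)=h+k,\qquad G\bigl(d(h,k);C(h),C(k)\bigr)\ge0.
\]
\end{lem}

\begin{proof}
The identity is immediate. Write $d=d(h,k)$ and $E_n:=\{T_n\ge e(h)\}$, so that
\[
E_n=\{T_n-c(h/2)\ge h/2\},\qquad E_n^c=\{T_n-c(k/2)<d-k/2\}.
\]
Universality gives $f_0^n(E_n)\le e^{-nC(h)+o(n)}$, and
$f_\theta^n(E_n^c)\le e^{-nC(k)+o(n)}$ for every $\theta\ge d$. If $d\le0$, the
choice $\theta=0$ is a contradiction. Thus $d>0$, and Lemma \ref{test} applies
with $\theta=d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Assume (\ref{crit}). Fix $h,k\in H_n$ and write $d=d^*(h,k)$, $u=C(h)$ and
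$v=C(k)$. The likelihood is positive and continuous on an open interval and zero
elsewhere. If the inequality in (\ref{pair}) holds at $t$, it therefore holds just
to the left of $t$. So the supremum may be taken over rational $t$, and
$T_n(h,k)$ is measurable. It is equivariant, so it takes any given finite value
with probability zero.

If $T_n(h,k)>\theta+e_+(h)$, there is a $z>\theta$ with
$e^{nu}\Lambda(z)<e^{nv}\Lambda(z+d)$. Then $\Lambda(z+d)>0$, and log-concavity
gives $\Lambda(\theta)\Lambda(z+d)\le\Lambda(z)\Lambda(\theta+d)$. Hence
$e^{nu}\Lambda(\theta)\le e^{nv}\Lambda(\theta+d)$. If
$T_n(h,k)<\theta-e_-(k)$, the definition gives
$e^{nv}\Lambda(\theta)\le e^{nu}\Lambda(\theta-d)$. By (\ref{min}) and
(\ref{crit}), we obtain
\begin{equation}\label{twosides}
f_\theta^n\{T_n(h,k)\ge\theta+e_+(h)\}\le e^{-nC(h)},\qquad
f_\theta^n\{T_n(h,k)\le\theta-e_-(k)\}\le e^{-nC(k)}.
\end{equation}
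For each $h\in H_n$, the value (\ref{minmax}) lies between $\min_kT_n(k,h)$ and
$\max_kT_n(h,k)$. By (\ref{twosides}) it lies in
$(\theta-e_-(h),\theta+e_+(h))$, and in particular is finite, except with
probability at most $2n^2e^{-nC(h)}$. Take $h=\lfloor2n\epsilon\rfloor/n$; if
$h=0$, (\ref{finite}) is trivial. Since
$e_\pm(h)\le e_\pm(2\epsilon)=\epsilon\pm c^*(\epsilon)$, we get (\ref{finite}).
Universality follows from the continuity of $C$.

We turn to the converse. For uniform $f$ we have $I(s,h)=C(h)$, and (\ref{crit})
holds because $d^*(h,k)\ge\min\{h,k\}$. Let $f$ be non-uniform, let $\vec T$ be
universal, and use the notation of Lemma \ref{nec}. If $d=d(h,k)<b-a$, that lemma
and the convexity of $C$ give an $s=s(h,k)\in[0,1]$ with
\begin{equation}\label{chain}
C(d)\ge I(s,d)\ge sC(h)+(1-s)C(k)\ge C(k+s(h-k)).
\end{equation}
As $C$ is strictly increasing, $d\ge k+s(h-k)$. Thus $d(h,k)\ge\min\{h,k\}$ in all
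cases. The identity $d(h,k)+d(k,h)=h+k$ now shows that $d(h,k)$ lies between $h$
and $k$, so (\ref{chain}) always applies. Using it for $(h,k)$ and for $(k,h)$, we
obtain
\[
s(h,k)\le\frac{e(h)-e(k)}{h-k}\le s(k,h)\qquad(h>k).
\]
Let $h,k\to h_0$. By (\ref{chain}) and the continuity of $I$, every limit point of
$s(h,k)$ or $s(k,h)$ maximizes $I(\cdot,h_0)$, and hence equals $s^*(h_0)$.
Therefore $e'=s^*$. It follows that $c-c^*$ is constant and $d=d^*$, and Lemma
\ref{nec} gives (\ref{crit}).
\end{proof}

For the remaining theorems we study the smallest shift that can be tested with
error exponents $u,v>0$:
\[
W(u,v):=\inf\{h\ge0:\ G(h;u,v)\ge0\}.
\]
Suppose that $f$ is log-concave and continuous on $\real$. On $J_h$, consider the
two scores and their partial covariance given $L$:
\[
A(x):=V'(x),\qquad B(x):=V'(x-h),\qquad
\Pi(s,h):=\Cov(A,B)-\frac{\Cov(A,L)\Cov(B,L)}{\Var L}.
\]
Note that $\Pi$ does not change when affine functions of $L$ are added to $A$ and
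$B$. Lemma \ref{smooth} in Appendix \ref{B} shows that $I$ is $C^2$ on
$(0,1)\times(0,b-a)$, with partial derivatives
\begin{equation}\label{der}
\begin{gathered}
I_s=\E L,\qquad I_{ss}=-\Var L<0,\qquad I_h=s\E A=-(1-s)\E B>0,\\
I_{sh}=\E A-s\Cov(A,L)=\E B+(1-s)\Cov(B,L),\qquad I_{hh}=s(1-s)\Cov(A,B).
\end{gathered}
\end{equation}

\begin{lem}\label{key}
Let $f$ be log-concave and continuous on $\real$. Suppose that $0<s<1$,
$0<h<b-a$ and $u,v>0$ satisfy
\begin{equation}\label{tangent}
I(s,h)=su+(1-s)v,\qquad I_s(s,h)=u-v.
\end{equation}
Then $W(u,v)=h$, the function $W$ is $C^2$ near $(u,v)$, and at this point
\begin{equation}\label{Wuv}
W_u=\frac{s}{I_h},\qquad W_v=\frac{1-s}{I_h},\qquad
W_{uv}=-\frac{s^2(1-s)^2}{I_h^3}\,\Pi(s,h).
\end{equation}
\end{lem}

\begin{proof}
By concavity in $s$, (\ref{tangent}) gives $G(h;u,v)=0$. The function
$G(\cdot\,;u,v)$ is convex by Lemma \ref{basic} and is negative at $0$, so
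$W(u,v)=h$. The Jacobian of (\ref{tangent}) with respect to $(s,h)$ is
$-I_hI_{ss}\ne0$. Hence $s$ and $h=W$ are locally $C^1$ functions of $(u,v)$.
Differentiating the first equation gives the formulas for $W_u$ and $W_v$, which
show that $W$ is $C^2$. Differentiating the second gives
$I_{ss}s_v+I_{sh}W_v=-1$. Therefore
\[
s_v=\frac{I_h+(1-s)I_{sh}}{I_h\Var L},\qquad
W_{uv}=\frac{(I_h-sI_{sh})s_v-sI_{hh}W_v}{I_h^2}.
\]
By (\ref{der}), we have $I_h-sI_{sh}=s^2\Cov(A,L)$ and
$I_h+(1-s)I_{sh}=(1-s)^2\Cov(B,L)$. Substitution yields (\ref{Wuv}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We verify (\ref{crit}), first in a smooth case and then by approximation.

\emph{Step 1: the sign of $\Pi$.} Suppose that $J=\real$, that $V$ is $C^2$ with
$V''>0$, and that $V''$ is log-convex or log-concave. The functions $A$, $B$ and
$L$ have positive derivatives, and
\[
\frac{dL}{dA}=\int_0^h\frac{V''(x-t)}{V''(x)}\,dt,\qquad
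\frac{dL}{dB}=\int_0^h\frac{V''(x-h+t)}{V''(x-h)}\,dt.
\]
If $V''$ is log-convex, the first integral is non-increasing in $x$ and the second
is non-decreasing. Thus $A$ is a convex function of $L$, and $B$ is a concave
function of $L$. If $V''$ is log-concave, the roles are exchanged.

We now use the covariance inequality for convex functions of Bonnefont, Hillion
and Saumard \cite[Theorem 1.2(1)]{BHS}, and recall their argument. For three
independent copies $(L_i,A_i,B_i)$ under $q_{s,h}$, expansion of the determinants
gives
\[
\Pi(s,h)\Var L=\frac16\E\left[
\begin{vmatrix}1&1&1\\L_1&L_2&L_3\\A_1&A_2&A_3\end{vmatrix}\;
\begin{vmatrix}1&1&1\\L_1&L_2&L_3\\B_1&B_2&B_3\end{vmatrix}\right].
\]
All terms are integrable by Lemma \ref{smooth}. The product is symmetric in the
three copies. When $L_1\le L_2\le L_3$, the determinant of the convex function is
non-negative and that of the concave function is non-positive. Hence
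$\Pi(s,h)\le0$ in both cases.

\emph{Step 2: the criterion in the smooth case.} Keep the assumptions of Step 1,
and let $u,v>0$. The convex function $G(\cdot\,;u,v)$ is negative at $0$ and tends
to $\infty$. So it has a unique zero $h$, and it is positive beyond $h$. Since
$J=\real$, we have $I(0,h)=I(1,h)=0$, and the maximum defining $G(h;u,v)=0$ is
attained at some $s\in(0,1)$. Thus (\ref{tangent}) holds, and Lemma \ref{key}
gives $W_{uv}\ge0$ on all of $(0,\infty)^2$. Whichever of $u$ and $v$ is larger,
it follows that
\[
W(u,v)=W(v,v)+\int_v^uW_u(r,v)\,dr\le W(v,v)+\int_v^uW_u(r,r)\,dr.
\]
The function $t=W(r,r)$ is the inverse of $r=C(t)$, and (\ref{Wuv}) gives
$W_u(r,r)\,dr=s^*(t)\,dt$. Therefore
\[
W(C(h),C(k))\le k+\int_k^hs^*(t)\,dt=d^*(h,k),
\]
which proves (\ref{crit}).

\emph{Step 3: approximation.} We construct functions $V_m$ as in Step 1 with
$e^{-V_m}\to f$ in $L^1$. In case (ii), $V$ grows at most exponentially, and we
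let $V_m$ be its convolution with the centered normal density of variance $1/m$.
Then $V_m''$ is positive, and it is log-concave by Pr\'ekopa's theorem \cite{Pr}.
Since $V_m\ge V$ and $V_m\to V$ pointwise, dominated convergence applies.

In case (i), fix $x_0\in J$ and compact neighbourhoods $K_m$ of $x_0$ that are
intervals increasing to $J$. If $V''>0$, extend $\log V''$ from $K_m$ to a convex
function on $\real$ by its supporting lines at the ends of $K_m$. Let
$\widetilde V_m$ be the corresponding $C^2$ extension of $V|_{K_m}$. If $V''=0$,
let $\widetilde V_m$ be the affine extension of $V$; in this case $J$ has a finite
end. Put
\[
V_m(x):=\widetilde V_m(x)+e^{m(a-x)}+e^{m(x-b)},
\]
where the term belonging to an infinite end is omitted. A sum of log-convex
functions is log-convex, so $V_m''$ is positive and log-convex on $\real$. Every
$\widetilde V_m$ lies above the tangent line of $V$ at $x_0$. Hence $V_m\to V$ on
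$J$, and $V_m\to\infty$ outside the closure of $J$. On each side of $x_0$ there is
a point where $\lim V_m>V(x_0)+1$. With convexity and the tangent line, this gives
$e^{-V_m(x)}\le Me^{-\delta|x|}$ for some $M,\delta>0$ and all large $m$.
Dominated convergence applies again.

\emph{Step 4: the limit.} The uniform case was checked in the proof of Theorem
\ref{thm1}, so let $f$ be non-uniform. Let $p_m$ be the density proportional to
$e^{-V_m}$, and mark its quantities with the index $m$. H\"older's inequality
gives
\[
|e^{-I_m(s,h)}-e^{-I(s,h)}|\le\|p_m-f\|_1^s+\|p_m-f\|_1^{1-s}\qquad(0<s<1).
\]
Thus $I_m(s,h_m)\to I(s,h)$ whenever $0<s<1$ and $h_m\to h\in(0,b-a)$. Lemma
\ref{concave} in Appendix \ref{A} yields $C_m\to C$ and $s_m^*\to s^*$ pointwise
on $(0,b-a)$, and then $d_m^*\to d^*$ by bounded convergence. By the same lemma,
\[
G\bigl(d^*(h,k);C(h),C(k)\bigr)
=\lim_{m\to\infty}G_m\bigl(d_m^*(h,k);C_m(h),C_m(k)\bigr)\ge0.\qedhere
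\]
\end{proof}

Lemma \ref{key} also gives an obstruction.

\begin{lem}\label{obstr}
Let $f$ be log-concave and continuous on $\real$. If $0<s^*(h_0)<1$ and
$\Pi(s^*(h_0),h_0)>0$ for some $h_0\in(0,b-a)$, there is no universal estimator.
\end{lem}

\begin{proof}
By Lemma \ref{key}, $W_{uv}<0$ near $(C(h_0),C(h_0))$. Take $h\ne k$ close to
$h_0$, and put $u=C(h)$ and $v=C(k)$. Integrating $W_{uv}$ over the square with
opposite corners $(u,u)$ and $(v,v)$, we get
\[
W(u,v)+W(v,u)>W(u,u)+W(v,v)=h+k.
\]
If a universal estimator existed, Lemma \ref{nec} would bound the left side by
$d(h,k)+d(k,h)=h+k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Sufficiency follows from Theorem \ref{thm2}. A log-concave $V''$ is bounded on
bounded sets, so it is compatible with our assumption on $V$ only when $J=\real$.
It remains to treat the case where $\tau:=V'''/V''$ is not monotone.

In that case there are three points at which the middle value of $\tau$ is
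strictly the largest or strictly the smallest. By continuity we can find
$y_1<y_2$ such that $\tau(y_1)=\tau(y_2)=:\tau_0$ and $\tau-\tau_0$ has a constant
non-zero sign on $(y_1,y_2)$. Put $h:=y_2-y_1$ and $\lambda:=(V(y_2)-V(y_1))/h$,
and replace $V(x)$ by $V(x)-\lambda x$. Then $V$ tends to $\infty$ at both ends of
$J$. Define $A$, $B$ and $L$ from this $V$, so that those of $f^{m,\lambda}$ are
$mA$, $mB$ and $mL$. We have $L(y_2)=0$ and $B(y_2)<0<A(y_2)$.

Since $L'>0$, we may write $A=\mathcal A(L)$ and $B=\mathcal B(L)$ with $C^2$
functions $\mathcal A$ and $\mathcal B$. Then
\[
\mathcal A''(L)=\frac{A'}{L'^2}\Bigl(\frac{A''}{A'}-\frac{L''}{L'}\Bigr),\qquad
\mathcal B''(L)=\frac{B'}{L'^2}\Bigl(\frac{B''}{B'}-\frac{L''}{L'}\Bigr).
\]
At $x=y_2$, both $A''/A'$ and $B''/B'$ equal $\tau_0$, whereas
$L''/L'=\int_{y_1}^{y_2}\tau V''\big/\int_{y_1}^{y_2}V''\ne\tau_0$. Hence
\begin{equation}\label{same}
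\mathcal A''(0)\,\mathcal B''(0)>0.
\end{equation}

For $f^{m,\lambda}$, the density $q_{s,h}$ is proportional to $e^{-m\Phi_s}$,
where $\Phi_s(x):=sV(x)+(1-s)V(x-h)$. For $0<s<1$, the minimizer $\xi(s)$ of
$\Phi_s$ solves $sA+(1-s)B=0$. It satisfies $\xi'=-L'/\Phi_s''<0$, and
$\xi(s_0)=y_2$ for some $s_0\in(0,1)$. By Lemma \ref{laplace} in Appendix
\ref{B}, $\E L\to L(\xi(s))$ as $m\to\infty$. This limit is positive for $s<s_0$
and negative for $s>s_0$. Since $I_s=m\E L$, the maximizer $s_m:=s^*(h)$ of
$f^{m,\lambda}$ tends to $s_0$.

Now work under $q_{s_m,h}$. Put $l_m:=L(\xi(s_m))$, which tends to $0$, and
\[
Y_m:=\sqrt m\,(L-l_m),\qquad
A_m:=m\{A-\mathcal A(l_m)-\mathcal A'(l_m)(L-l_m)\}.
\]
Define $B_m$ in the same way. The quantity $\Pi(s_m,h)$ of $f^{m,\lambda}$ is the
partial covariance of $A_m$ and $B_m$ given $Y_m$. By Taylor's formula and Lemma
\ref{laplace}, $(Y_m,A_m,B_m)$ converges in law to
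$(Y,\frac12\mathcal A''(0)Y^2,\frac12\mathcal B''(0)Y^2)$, where $Y$ is a
non-degenerate centered normal variable.

The moments entering the partial covariance converge as well. Near $y_2$ their
integrands are bounded by a fixed polynomial in $\sqrt m\,|x-\xi(s_m)|$, and
elsewhere by $O(m^2)(1+|A|)(1+|B|)(1+|L|)^2$; Lemma \ref{laplace} covers both
parts. Since $\Cov(Y^2,Y)=0$, we obtain
\[
\Pi(s_m,h)\to\tfrac14\mathcal A''(0)\,\mathcal B''(0)\Var(Y^2).
\]
The limit is positive by (\ref{same}), and Lemma \ref{obstr} completes the proof.
\end{proof}

\section{Universal estimators in concrete families}\label{s5}
\subsection{Families whose support depends on the parameter}
The following densities satisfy condition (i), as do their truncations to
subintervals.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
family & $f(x)$ up to a constant & range & $V''(x)$\\
\hline
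gamma & $x^{\kappa-1}e^{-x}$ & $\kappa\ge1$ & $(\kappa-1)x^{-2}$\\
beta & $x^{\kappa_1-1}(1-x)^{\kappa_2-1}$ & $\kappa_1,\kappa_2\ge1$ &
$(\kappa_1-1)x^{-2}+(\kappa_2-1)(1-x)^{-2}$\\
Weibull & $x^{\kappa-1}e^{-x^\kappa}$ & $1\le\kappa\le2$ &
$(\kappa-1)(x^{-2}+\kappa x^{\kappa-2})$\\
truncated normal & $e^{-x^2/2}$ & any $J$ & $1$\\
\hline
\end{tabular}
\end{center}
If $f$ is non-increasing on $J$, then $C(h)=I(1,h)$, and
$\underline\theta_n=\min_ix_i-a$ is universal with centering
$c(\epsilon)=\epsilon$. This is Hayashi's estimator from the Introduction. Adding
this case and its mirror image to the table, we find a universal estimator for
every gamma family, every Weibull family with $\kappa\le2$, and every beta family
with $\max\{\kappa_1,\kappa_2\}\ge1$.

For a normalizing function $g$, the two slopes of \cite{H06} are
\begin{align*}
\alpha_1(\theta)&=\limsup_{\epsilon\to+0}\frac1{g(\epsilon)}\sup_{\vec T}
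\inf_{|\theta'-\theta|\le\epsilon}\beta(\vec T,\theta',\epsilon),\\
\alpha_2(\theta)&=\sup_{\vec T}\liminf_{\epsilon\to+0}\frac1{g(\epsilon)}
\inf_{|\theta'-\theta|\le\epsilon}\beta(\vec T,\theta',\epsilon).
\end{align*}
Under (i) or (ii), the supremum in $\alpha_1(\theta)$ is attained for every
$\epsilon$ by a translate of $\vec T^*$. For example, take the normal density
truncated to a bounded interval, with $g(\epsilon)=\epsilon$. Then
$\alpha_1(\theta)=2\max\{f(a+),f(b-)\}$ and $\alpha_2(\theta)=f(a+)+f(b-)$ by
\cite[Proposition 2]{H02}. These differ when $a+b\ne0$, and the shift
$c^*(\epsilon)$ accounts for the whole difference. For the symmetric beta
families with $\kappa_1=\kappa_2\ge1$, Corollary \ref{cor} shows that point and
interval estimation have the same rate before the limit $\epsilon\to0$ is taken.

\subsection{Families on the whole line}
Condition (ii) holds for the logistic and hyperbolic secant densities and for the
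logarithm of an $F$-distributed variable. In these cases $V''$ is, after an affine
change of variable, a multiple of $1/\cosh^2x$. It holds for Huber's least
favourable density, where $V''$ is the indicator of an interval, and for the
symmetric and asymmetric Laplace densities, where $V''$ is a point mass.

Computing $I(1/2,2\epsilon)$ in two of these cases, we obtain, for all $\theta$
and all $\epsilon>0$,
\[
\beta(\vec T^*,\theta,\epsilon)=
\begin{cases}
\log\dfrac{\sinh\epsilon}{\epsilon}&\text{if }f(x)=e^{-x}/(1+e^{-x})^2,\\[2ex]
\epsilon-\log(1+\epsilon)&\text{if }f(x)=e^{-|x|}/2.
\end{cases}
\]
In the Laplace family the maximum likelihood estimator is the sample median. Its
rate is $\frac12\{\epsilon-\log(2-e^{-\epsilon})\}$, which is asymptotically half
of the optimum as $\epsilon\to\infty$. The sample mean loses the same factor as
$\epsilon\to0$.

\subsection{Families without a universal estimator}
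Symmetry does not suffice for a universal estimator, even together with
log-concavity. Our first example is the product of two densities that satisfy
(ii).

\begin{prop}
The density proportional to $e^{-x^2/2-|x|}$ has no universal estimator.
\end{prop}

\begin{proof}
Take $h=2\epsilon$ and $s=s^*(h)=1/2$, and move the origin of $x$ to $\epsilon$.
With $\rho(x):=\sgn(x)\max\{|x|-\epsilon,0\}$, we have
\begin{gather*}
q_{s,h}(x)\propto e^{-x^2/2-|\rho(x)|},\qquad L=2(1+\epsilon)x-2\rho,\\
A=x+\epsilon+\sgn(x+\epsilon),\qquad B=x-\epsilon+\sgn(x-\epsilon).
\end{gather*}
Up to affine functions of $L$, the two scores equal
\[
\widehat A=\frac{\rho}{1+\epsilon}-2\cdot1_{\{x<-\epsilon\}},\qquad
\widehat B=\frac{\rho}{1+\epsilon}+2\cdot1_{\{x>\epsilon\}}.
\]
Here $\widehat A\widehat B\ge2|\rho|/(1+\epsilon)$ and
$\E\widehat A=-\E\widehat B$. So
$\Cov(\widehat A,\widehat B)\ge e^{-\epsilon^2/2-O(\epsilon)}$ as
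$\epsilon\to\infty$. Both functions vanish on $[-\epsilon,\epsilon]$, and hence
$|\Cov(\widehat A,L)\Cov(\widehat B,L)|\le e^{-\epsilon^2+O(\epsilon)}$. Since
$\Var L\to\infty$, we have $\Pi(1/2,2\epsilon)>0$ for large $\epsilon$, and Lemma
\ref{obstr} applies.
\end{proof}

The second example shows that some restriction on the beta family is needed.

\begin{prop}
The beta density with $\kappa_1=\kappa_2=\kappa\le1/3$ has no universal estimator.
\end{prop}

\begin{proof}
For $0<\delta<1$, the substitution $x=1-\delta+\delta y$ gives
\[
e^{-I(s,1-\delta)}=\frac{\Gamma(2\kappa)}{\Gamma(\kappa)^2}\,\delta^\kappa
\int_0^1\{(1-y)(1-\delta(1-y))\}^{s(\kappa-1)}
\{y(1-\delta y)\}^{(1-s)(\kappa-1)}\,dy.
\]
This is increasing in $\delta$, so $G(h;u,v)$ is non-decreasing in $h$. By the
symmetry of $f$, it is symmetric in $(u,v)$. In Lemma \ref{nec}, one of $d(h,k)$
and $d(k,h)$ is at most $(h+k)/2$. A universal estimator would therefore give
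\begin{equation}\label{mid}
G\bigl((h+k)/2;C(h),C(k)\bigr)\ge0\qquad(0<h,k<1).
\end{equation}

The integral also shows that $I(s,1-\delta)=-\kappa\log\delta+\phi(s)+O(\delta)$
uniformly in $s$, where
\[
\phi(s)=\text{const}-\log\Gamma(z_1)-\log\Gamma(z_2),\qquad
z_1=1-s(1-\kappa),\quad z_2=1+\kappa-z_1.
\]
Since $(\log\Gamma)''(z)\ge z^{-2}$, we have
\[
-\phi''(s)\ge(1-\kappa)^2(z_1^{-2}+z_2^{-2})
\ge\frac{8(1-\kappa)^2}{(1+\kappa)^2}\ge2.
\]
As $\phi$ is symmetric about $1/2$, it follows that
$\phi(s)\le\phi(1/2)-(s-1/2)^2$. Take $h=1-\delta/e$ and $k=1-\delta e$. As
$\delta\to0$, the left side of (\ref{mid}) tends to
\[
-\kappa\log\cosh1+\max_s\{\phi(s)-\phi(1/2)-(2s-1)\kappa\}
\le\kappa(\kappa-\log\cosh1).
\]
This is negative because $\log\cosh1>0.43$, which contradicts (\ref{mid}).
\end{proof}

\section{Conclusion}
We have asked when optimal interval estimators of all widths can be taken to be
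deterministic translates of one point estimator. For log-concave densities,
Theorem \ref{thm1} gives an exact criterion and determines the translation. The
criterion holds when $(-\log f)''$ is log-convex, or is log-concave on $\real$,
because the two scores then bend in opposite directions as functions of the
log-likelihood ratio. By Theorem \ref{thm3}, no other smooth density with
$(-\log f)''>0$ keeps the property under all powers and exponential tilts.

Theorem \ref{thm3} does not say that (i) or (ii) is necessary for an individual
density. We have also not decided the beta families with $\kappa_1,\kappa_2<1$
beyond the example of Section \ref{s5}.

The dependence of an estimator on the required accuracy has been studied in
several other forms. Klaassen \cite{Kl} proved finite-sample optimality of the
mid-range for the uniform density and of the minimum for a non-increasing
density, for a broad class of losses. Devroye, Lerasle, Lugosi and Oliveira
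\cite{DLLO} asked whether an estimator of the mean must depend on the confidence
level. Gupta, Lee, Price and Valiant \cite{GLPV} gave a minimax location
estimator for a prescribed confidence level, and van Parys and Zwart \cite{PZ}
found the exact exponential rate over moment classes for a prescribed error bar.
Compton and Valiant \cite{CV} and Wang and Gao \cite{WG} matched the two-point
bound for unknown symmetric log-concave densities, up to polylogarithmic and
constant factors respectively. We assume that the density is known, and in return
we obtain the exact rate at all error bars from one statistic. It would be
interesting to know how much of this exactness survives when a scale parameter is
unknown.

\appendix
\section{Concave functions}\label{A}
\begin{lem}\label{concave}
Let $\phi_m$ and $\phi$ be continuous concave functions on $[0,1]$ with
$\phi_m\to\phi$ pointwise on $(0,1)$. Then $\max\phi_m\to\max\phi$, and every
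limit point of maximizers of $\phi_m$ maximizes $\phi$.
\end{lem}

\begin{proof}
Clearly $\liminf\max\phi_m\ge\max\phi$. So it suffices to show that
$\limsup\phi_m(s_m)\le\phi(s)$ whenever $s_m\to s$. For $0<s<1$ this follows from
the local uniform convergence of concave functions. For $s=0$, fix
$0<\delta<1/2$. When $s_m<\delta$, concavity gives
\[
\phi_m(s_m)\le\phi_m(\delta)+\frac{\delta-s_m}{\delta}
\{\phi_m(\delta)-\phi_m(2\delta)\}.
\]
The right side tends to $2\phi(\delta)-\phi(2\delta)$, which tends to $\phi(0)$ as
$\delta\to0$. The case $s=1$ is symmetric.
\end{proof}

\section{Other lemmas}\label{B}
\begin{proof}[Proof of Lemma \ref{test}]
Let $s$ attain the maximum in $G=G(h;u,v)$, and put $S_n:=\sum_i(L(x_i)-u+v)$.
The left side of (\ref{min}) equals
\[
e^{-nG}\,\E\exp\bigl(\min\{sS_n,-(1-s)S_n\}\bigr),
\]
where the $x_i$ are independent with density $q_{s,h}$. The expectation is at most
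$1$, which proves (\ref{min}). The mean of $L-u+v$ is the derivative in $s$ of the
function being maximized, taken one-sidedly at an end point. It is zero if
$0<s<1$, non-negative if $s=1$, and non-positive if $s=0$. In each case the law of
large numbers gives $n^{-1}\min\{sS_n,-(1-s)S_n\}\to0$ in probability. Hence the
left side of (\ref{min}) is $e^{-nG+o(n)}$. It is also at most
$e^{nu}f_0^n(E_n)+e^{nv}f_h^n(E_n^c)$, and the second statement follows.
\end{proof}

\begin{lem}\label{basic}
Let $f$ be log-concave. Then $I$ is continuous on $[0,1]\times[0,b-a)$ and convex
in $h$, and $C$ is continuous, convex and strictly increasing. If $f$ is not
uniform, the maximizer $s^*(h)$ is unique and continuous for $0<h<b-a$.
\end{lem}

\begin{proof}
A log-concave density is continuous on $J$ and is bounded by $Me^{-\delta|x|}$ for
some $M,\delta>0$. So $I$ is continuous by dominated convergence, and then so is
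$C$. The integrand defining $I$, extended by zero, is log-concave in $(x,h)$.
Marginals of log-concave functions are log-concave \cite{Pr}, so $I$ and $C$ are
convex in $h$. Since $C(0)=0<C(h)$, the function $C$ is strictly increasing.

If $L$ is not constant on $J_h$, then $I(\cdot,h)$ is strictly concave. If $L$ is
constant, the convex function $V$ is affine on each $[x-h,x]\subset J$ with slope
$L/h$, and hence on $J$. Then $I(\cdot,h)$ is affine with slope $L$, which is zero
only for uniform $f$. This proves uniqueness. The continuity of $s^*$ follows from
uniqueness and the continuity of $I$.
\end{proof}

\begin{lem}\label{smooth}
Let $f$ be log-concave and continuous on $\real$, and let $(s,h)$ range over a
compact subset of $(0,1)\times(0,b-a)$. There is a $\psi\in L^1(\real)$ such that,
for almost every $x\in J_h$,
\begin{equation}\label{dom}
(1+|A|)(1+|B|)(1+|L|)^2f(x)^sf(x-h)^{1-s}\le\psi(x)+\psi(x-h).
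\end{equation}
Moreover, $I$ is $C^2$ on $(0,1)\times(0,b-a)$ and satisfies (\ref{der}).
\end{lem}

\begin{proof}
The function $V$ tends to $\infty$ at both ends of $J$. Let $x_0$ be a minimizer,
and put $U:=V-V(x_0)$. For each $\delta>0$, the function $(1+|V'|)e^{-\delta U}$
is integrable on $J$. Indeed, $U$ grows at least linearly at an infinite end, and
$\int_J|V'|e^{-\delta U}=2/\delta$.

Choose a compact interval $K\subset J$ that contains $x_0$ and is longer than
every $h$ considered. By convexity, $B\le L/h\le A$. If $B\ge0$ or $A\le0$, then
$\min\{|A|,|B|\}\le|L|/h$. Otherwise $x_0\in[x-h,x]$, so $x-h$ or $x$ lies in $K$.
In all cases
\[
\min\{|A|,|B|\}\le\sup_K|V'|+|L|/h,\qquad |L|\le U(x)+U(x-h).
\]
Thus $(1+|A|)(1+|B|)(1+|L|)^2$ is at most $1+|A|+|B|$ times a fixed polynomial in
$U(x)$ and $U(x-h)$. If $2\delta\le\min\{s,1-s\}$ on the compact set, (\ref{dom})
holds with $\psi$ a multiple of $(1+|V'|)e^{-\delta U}1_J$.

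Let $Z:=e^{-I}$. The function $f^s$ is absolutely continuous on $\real$, with
derivative $-sV'f^s$. Differentiating the convolution $Z$ in $h$ formally, on
either factor, gives
\[
Z_h=-sZ\E A=(1-s)Z\E B,\qquad Z_{hh}=-s(1-s)Z\E[AB].
\]
Each differentiation in $s$ multiplies the integrand by $-L$. As $V'$ is
continuous outside a countable set, all these integrands converge almost
everywhere when $(s,h)$ converges. By (\ref{dom}) and Vitali's theorem, the formal
derivatives of order at most two are continuous. Integrating them back with
Fubini's theorem shows that they are the true derivatives. This proves the
identities in (\ref{der}). Finally, $V$ is not affine, so $L$ is not constant and
$\Var L>0$. Also $I_h\ge I/h>0$ by convexity in $h$.
\end{proof}

\begin{lem}\label{laplace}
Let $V$, $h$, $\Phi_s$ and $\xi$ be as in the proof of Theorem \ref{thm3}. Let
$s_m\to s\in(0,1)$ as $m\to\infty$, let $X_m$ have density proportional to
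$e^{-m\Phi_{s_m}}$ on $J_h$, and let $N\subset J_h$ be a compact interval with
$\xi(s)$ in its interior. Then $\sqrt m\,(X_m-\xi(s_m))1_N(X_m)$ converges in law,
with all its moments, to the centered normal distribution of variance
$1/\Phi_s''(\xi(s))$. The expectation of $(1+|A|)(1+|B|)(1+|L|)^2$ over
$\{X_m\notin N\}$ tends to zero exponentially in $m$.
\end{lem}

\begin{proof}
Put $D_m:=\Phi_{s_m}-\min\Phi_{s_m}$. On $N$, the functions $D_m''$ lie between
two positive constants and converge uniformly to $\Phi_s''$. Substitute
$x=\xi(s_m)+y/\sqrt m$ and use dominated convergence. This proves the first
statement conditionally on $X_m\in N$, and shows that $\int_Ne^{-mD_m}$ is of
order $m^{-1/2}$. Outside $N$, convexity gives $D_m\ge\eta$ for some $\eta>0$ and
all large $m$. There we have $e^{-mD_m}\le e^{-(m-1)\eta}e^{-D_m}$. Now
(\ref{dom}), applied to the density proportional to $e^{-V}$, proves the second
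statement, which also removes the conditioning.
\end{proof}

\end{document}
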